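# PACE: Optimal Communication Censoring for Decentralized Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much communication censoring can save when the censoring rule is chosen as well as possible. The COKE algorithm of Xu et al. (2021) withholds some messages of the decentralized ADMM solver DKLA. In experiments it saves about half of the broadcasts and takes more iterations. We show that neither effect is intrinsic to censoring. We consider quadratic local costs with nearly equal Hessians of condition number $\kappa$, as in random feature regression with identically distributed inputs. On any fixed connected network, optimally tuned DKLA needs $\kappa^{1/2+o(1)}$ iterations and broadcasts in the worst case. We design a censoring rule, termed PACE, that leaves every update unchanged and needs only $\kappa^{1/4+o(1)}$ broadcasts. With a different penalty parameter it needs only $\kappa^{1/3+o(1)}$ iterations, counting the silent ones, so withholding messages makes ADMM converge polynomially faster. Both exponents are optimal among all censoring rules, including rules that know all the data. We also derive the exact saving of round-robin censoring in the ill-conditioned limit.

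**Keywords:** Decentralized kernel learning, random features, ADMM, communication censoring, acceleration, lower bounds.

## 1. Introduction

In decentralized learning, agents keep their data locally and fit a common model by exchanging estimates with their neighbors. Random features (RF) bring kernel methods into this framework, since they give all agents a common parameter space (Rahimi and Recht, 2007). Xu et al. (2021) solve the resulting consensus problem by the alternating direction method of multipliers (ADMM) and call the method DKLA. In its censored version, COKE, an agent broadcasts only when its estimate has moved by at least a threshold.

Censoring is usually analyzed as a source of error. One shows that stale messages are accurate enough for ADMM to keep converging, and measures the saving by experiment. Such an analysis cannot give a better rate than the uncensored one. It also leaves open whether a saving of one half is near the limit. This article therefore asks: *if the updates of COKE are kept fixed, and we may only decide who broadcasts when, how few broadcasts and iterations suffice?*

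### 1.1 Related work

The question connects three lines of research.

**Censored ADMM.** Decentralized ADMM converges linearly (Shi et al., 2014), and tuned ADMM has complexity of order $\sqrt\kappa$ (Nishihara et al., 2015). Liu et al. (2019) introduced the censored recursion used by COKE. Linearized and quantized variants followed (Li et al., 2019; Ben Issaid et al., 2020). Er et al. (2024) retain the $\sqrt\kappa$ rate for an event-based ADMM, up to an error set by the thresholds. The usual expectation, stated explicitly by Li et al. (2019), is that censoring cannot speed up convergence. We know of no earlier proof that censoring improves the worst-case dependence of tuned ADMM on $\kappa$.

**Communication-efficient optimization.** Skipping messages provably helps some gradient methods. LAG exploits unequal smoothness constants (Chen et al., 2018). ProxSkip reduces communication from $\kappa$ to $\sqrt\kappa$ rounds while keeping order $\kappa$ iterations (Mishchenko et al., 2022). For unrelated local quadratics, order $\sqrt\kappa$ rounds are necessary for a broad class of methods (Arjevani and Shamir, 2015). For similar ones, preconditioned methods such as DANE can need far fewer rounds than any bound in this paper (Shamir et al., 2014). Those methods change the updates, whereas we study the power of censoring alone.

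**Acceleration by long steps.** Chebyshev step sizes accelerate gradient descent on quadratics (Young, 1953). Their stable ordering is studied by Lebedev and Finogenov (1971) and Agarwal et al. (2021). We borrow these step sizes, together with the recursive interlacing of long and short steps (Kelner et al., 2022). Zhang and White (2018) obtain $\kappa^{1/4}$ behavior for ADMM under additional spectral assumptions by applying GMRES, which recombines iterates using global inner products. In our problem there is no step size to vary, and iterates cannot be recombined.

### 1.2 Contributions

- We show that silence can act as a step size. A pause of the whole network produces a long dual step. Three spaced broadcasts by a single agent produce a long primal step, whose length is *quadratic* in the spacing.
- We combine these two moves into PAuse-accelerated CEnsoring (PACE). It attains $\kappa^{1/4+o(1)}$ broadcasts or $\kappa^{1/3+o(1)}$ iterations on every connected network. It tolerates the sampling error of kernel ridge regression at the usual regularization level.
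- We prove matching lower bounds for all censoring rules. On regular graphs, we also determine the smaller gain available when all agents share one threshold sequence.
- We compute the limiting saving of every stable round-robin schedule and compare it with the published COKE experiments.

### 1.3 Organization and notation of the paper

**Organization.** Section 2 states the problem, Section 3 develops PACE, and Section 4 gives the guarantees. Section 5 discusses the published experiments, and Section 6 concludes. Proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ depend only on the graph and may change from line to line. Subscripts indicate further dependence.

## 2. Problem Statement

Consider $N\ge2$ agents on a graph with edge set $\mathcal C$, neighborhoods $\mathcal N_i$ and degrees $d_i$. Let $D$ be the degree matrix, $A$ the adjacency matrix and $\mathcal L=D-A$ the Laplacian. Agent $i$ has the cost $\frac12\theta^\top H_i\theta-b_i^\top\theta$ on $\mathbb R^L$, with $H_i\succ0$. For ridge regression with RF map $\phi$ and $T_i$ local samples,

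$$H_i=\frac2{T_i}\sum_{t=1}^{T_i}\phi(x_{i,t})\phi(x_{i,t})^\top+\frac{2\lambda}NI,\qquad b_i=\frac2{T_i}\sum_{t=1}^{T_i}y_{i,t}\phi(x_{i,t}).\tag{1}$$

The target is $\theta^*=(\sum_iH_i)^{-1}\sum_ib_i$.

Let $S_k$ be the set of agents that broadcast at iteration $k$. Starting from zero, with penalty $\rho>0$, COKE computes

$$\begin{aligned}
(H_i+2\rho d_iI)\theta_i^k&=b_i-\gamma_i^{k-1}+\rho\sum_{j\in\mathcal N_i}(\hat\theta_i^{k-1}+\hat\theta_j^{k-1}),\\
\hat\theta_i^k&=\theta_i^k\ \text{ if } i\in S_k,\qquad \hat\theta_i^k=\hat\theta_i^{k-1}\ \text{ otherwise},\\
\gamma_i^k&=\gamma_i^{k-1}+\rho\sum_{j\in\mathcal N_i}(\hat\theta_i^k-\hat\theta_j^k).
\end{aligned}\tag{2}$$

An iteration is *full* if every agent broadcasts. DKLA uses only full iterations. A *threshold rule* puts $i\in S_k$ when $\|\theta_i^k-\hat\theta_i^{k-1}\|\ge h_i(k)$. A *censoring rule* is any way of choosing the sets $S_k$.

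We measure error relative to the size of the local solutions:

$$\operatorname{err}(k)=\frac1R\max_i\|\theta_i^k-\theta^*\|,\qquad R=\max_i\|H_i^{-1}b_i\|>0.$$

The two costs of reaching a given error are the number of iterations and the largest number of broadcasts by any agent.

## 3. Algorithm Development

This section identifies the two bottlenecks of DKLA, gives a censoring move for each, and assembles the moves into a schedule. Throughout, the local Hessians are close to a matrix $H$ with $mI\preceq H\preceq MI$. Put

$$\kappa=M/m,\qquad \kappa_1=1+\rho/m,\qquad \kappa_2=1+M/\rho.$$

### 3.1 Pauses and pulses

Consider an eigenvector of $H$ with eigenvalue $\rho\sigma$. In a *flat* direction, where $\sigma\ll1$, the agents agree quickly, but their common value converges at a rate of order $\sigma$. In a *stiff* direction, where $\sigma\gg1$, the dual variables converge at a rate of order $1/\sigma$. DKLA therefore takes about $\kappa_1+\kappa_2$ iterations, which is at least $2\sqrt\kappa$.

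For $\alpha\ge1$, define two patterns of *size* $\alpha$.

- A **pause** consists of $\lceil\alpha\rceil$ iterations without any broadcast.
- A **pulse** consists of $2P+1$ iterations, where $P=\lceil\sqrt{8|\mathcal C|\alpha/d_1}\rceil$. Agent 1 broadcasts at the first, the middle and the last of them. Nobody else broadcasts.

During a pause, the dual variables keep accumulating the same disagreement. In stiff directions this amounts to one step that is $\alpha$ times longer than usual.

In a pulse, the first broadcast creates a small disagreement, which the dual variable accumulates for $P$ iterations. The second broadcast overcorrects by a factor of order $P$. The third overcorrects again, now in the original direction and by a factor of order $P^2$. In flat directions this gives a step that is about $\alpha$ times longer than usual, in only $O(\sqrt\alpha)$ iterations. Lemma 2 makes both statements precise.

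### 3.2 PACE: Pause-accelerated censoring

Long steps destabilize the directions for which they are too long, so they must be interlaced with shorter ones.

Fix $\nu\in(0,1/4)$. Choose $\chi\ge2$ such that $N/(4|\mathcal C|)$ and all nonzero eigenvalues of $\mathcal L$ lie in $[1/\chi,\chi]$. Let $Q$ be a sufficiently large constant, depending only on the graph and $\nu$, and set $q=\lceil3\chi\sqrt Q\log Q\rceil$. In particular,

$$2\sqrt Q\le q+1\le Q^{(1+\nu)/2}\le Q/2.\tag{3}$$

Let $\pi(x)=\prod_{r=1}^q(1-a_rx)$ be the degree-$q$ Chebyshev polynomial for the interval $[1/(\chi^2Q),1]$, normalized by $\pi(0)=1$. Then $1\le a_r\le\chi^2Q$, and

$$|\pi|\le1\ \text{ on }[0,1],\qquad |\pi|\le2e^{-2q/(\chi\sqrt Q)}\le Q^{-5}\ \text{ on }[1/(\chi^2Q),1].\tag{4}$$

Let $n=\max\{\kappa_1,\kappa_2,n_*\}$, where $n_*$ is a sufficiently large constant depending on the graph, $\nu$ and $Q$. Set $\ell_j=Q^j\log^4n$.

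A *base block* consists of $k_0=\lceil\ell_0^{3/2}\rceil$ full iterations. A *move* $\mathsf M(\alpha)$ consists of a *pad* of $p=\lceil Q\sqrt\alpha\rceil$ full iterations, followed by a *core*, which is a pause or a pulse of size $\alpha$. For either kind of core, let $\Pi_0$ be a base block and define the concatenation

$$\Pi_j=\Pi_{j-1}\,\mathsf M(a_1\ell_{j-1})\,\Pi_{j-1}\cdots\Pi_{j-1}\,\mathsf M(a_q\ell_{j-1})\,\Pi_{j-1}.\tag{5}$$

The $q$ moves displayed in (5) have *level* $j$.

> **Algorithm 1: PACE run at agent $i$**
>
> 1. Form the *pulse phase* $\Pi_J$ from pulses, with the least $J\ge0$ such that $\ell_J\ge\kappa_1$.
> 2. Form the *pause phase* $\Pi_J$ from pauses, with the least $J\ge0$ such that $\ell_J\ge\kappa_2$.
> 3. Call the two phases together an *epoch*, and repeat the epoch to obtain $S_1,S_2,\dots$.
> 4. For $k=1,2,\dots$, perform (2), broadcasting exactly when $i\in S_k$.

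The schedule depends on the data only through the bounds $m$ and $M$.

## 4. Theoretical Guarantees

We first bound the cost of PACE and then show that no censoring rule does substantially better. We use two assumptions.

**Assumption 1.** The graph is fixed, undirected and connected.

**Assumption 2.** There is a symmetric $H$ with $mI\preceq H\preceq MI$ such that

$$\delta:=\max_i\|(H+\rho I)^{-1/2}(H_i-H)(H+\rho I)^{-1/2}\|\le n^{-1-\nu}.$$

The $H_i$ need not commute. The $b_i$ are arbitrary, so the agents' labels may be unrelated. An instance is *homogeneous* if $H_i=H$ for all $i$.

### 4.1 Accelerated convergence of PACE

**Theorem 1 [Complexity of PACE].** *Under Assumptions 1 and 2, $\operatorname{err}(k)\le n^42^{-r}$ at every iteration following $r$ complete epochs. Error $\varepsilon\in(0,1)$ is reached within*

$$C_\nu\,n^{1/2+\nu}\log(n/\varepsilon)\ \text{ broadcasts per agent}\qquad\text{and}\qquad C_\nu\,(n^{1/2+\nu}+\kappa_2)\log(n/\varepsilon)\ \text{ iterations}.$$

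**Proof.** See Appendix A.

**Remark 1.** PACE can be written as a threshold rule. Let $K$ be the epoch length, $\mu=2^{-1/K}$ and $v\ge n^4R$. Set $h_i(k)=0$ for $i\in S_k$, and $h_i(k)=v\mu^k$ otherwise. The proof gives $\|\theta_i^k-\hat\theta_i^{k-1}\|<v\mu^k$, so these thresholds reproduce the schedule. They are the geometric thresholds of COKE, set to zero at prescribed times. In particular, they are not monotone.

**Corollary 1 [Kernel ridge regression].** *In (1), fix an RF map with $\|\phi\|^2\le2$. Let all inputs be i.i.d., and let $T=\sum_iT_i$, with $T_i\asymp T$, $L\le T$ and $\lambda\asymp T^{-1/2}$. For large $T$, each of the following holds with probability at least $1-1/T$, for all labels.*

- *With $\rho=T^{-1/4}$, PACE needs $O(T^{1/8+\nu}\log(T/\varepsilon))$ broadcasts per agent.*
- *With $\rho=T^{-1/6}$, PACE needs $O(T^{1/6+\nu}\log(T/\varepsilon))$ iterations.*

**Proof.** See Appendix A.

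This is the regularization level considered by Xu et al. (2021). At the corresponding condition number, the worst-case cost of tuned DKLA is at least of order $T^{1/4}$.

### 4.2 Limits of censoring

**Theorem 2 [Lower bounds].** *Under Assumption 1, let $\kappa\ge C$ and fix any $\rho>0$. Put*

$$\bar\kappa=\max\left\{\frac{\min(\rho,M)}m,\ \frac M{\max(\rho,m)}\right\}\ge\sqrt\kappa.$$

*Each of the following holds on some homogeneous instance with spectrum in $[m,M]$.*

*(a) DKLA has $\operatorname{err}(k)\ge1/2$ for $k\le c\rho/m$.*

*(b) Every censoring rule has $\operatorname{err}(k)\ge1/(2N)$ for $k\le cM/\rho$.*

*(c) For a prescribed integer $B$, every censoring rule satisfies*

$$\operatorname{err}(k)\ge\frac1N\exp\left(-\frac{C(B+1)}{\sqrt{\bar\kappa}}\right)$$

*as long as no agent has broadcast more than $B$ times.*

*(d) If the graph is regular and all agents share one threshold sequence, then $\operatorname{err}(k)\ge\exp(-(B+1)m/\rho)$ after $B$ broadcasts per agent.*

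**Proof.** See Appendix B.

The rules in Theorem 2 may be adaptive or randomized, and may know the entire instance. For every $\rho\in[m,M]$ we have $\bar\kappa\asymp n$. Parts (b) and (c) therefore match both bounds of Theorem 1 over this whole range, up to a factor $n^{o(1)}$. Optimizing $\rho$ gives the answer to our question.

**Theorem 3 [The value of censoring].** *Under Assumption 1, fix an accuracy $\varepsilon<1/(2N)$. Consider the worst-case cost over homogeneous instances of any dimension with spectrum in $[m,M]$. Minimize it over $\rho$ and the allowed rules, separately for each entry below. As $\kappa\to\infty$, the costs are:*

| Allowed rules | Iterations | Broadcasts per agent |
|---|---|---|
| No censoring (DKLA) | $\kappa^{1/2+o(1)}$ | $\kappa^{1/2+o(1)}$ |
| One shared threshold sequence, on a regular graph | $\kappa^{1/2+o(1)}$ | $\kappa^{1/3+o(1)}$ |
| All censoring rules | $\kappa^{1/3+o(1)}$ | $\kappa^{1/4+o(1)}$ |

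**Proof.** See Appendix B.

**Remark 2.** The second row shows that on regular graphs, treating the agents differently is necessary for reducing the iteration exponent. All lower bounds are worst-case over spectra, so a particular kernel may be easier.

## 5. Comparison with the Published Experiments

We report no new experiments, but the published ones contain a regularity worth examining. Between iterations 100 and 200, the ten agents of Xu et al. (2021, Tables 1, 2, 4 and 5) make 198, 219, 197 and 212 broadcasts. On four datasets with different parameters, each agent thus broadcasts about once every five iterations on average.

This suggests studying *round-robin* schedules, in which each agent broadcasts once every $P$ iterations at a fixed phase. For an edge $e$, let $\Delta_e\in\{0,\dots,P-1\}$ be the phase difference of its endpoints. Call the schedule *stable* if, at zero curvature, its one-period error map has a simple eigenvalue $1$ and all other eigenvalues lie in the open unit disk.

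**Theorem 4 [Round-robin saving].** *Consider a homogeneous instance and a direction with eigenvalue $\rho\sigma$. Let $\Gamma=N/(4|\mathcal C|)$. As $\sigma\to0$, one DKLA iteration has spectral radius $1-\Gamma\sigma+O(\sigma^2)$. One period of a stable round-robin schedule has spectral radius $1-\Gamma\sigma/\beta+O(\sigma^2)$, where*

$$\beta=1-\frac1{4|\mathcal C|}\sum_{e:\,\Delta_e\ne0}\left(1+\frac{\Delta_e(P-\Delta_e)}P\right)\ne0.$$

**Proof.** See Appendix C.

When $\beta>0$, it is the limiting ratio of the broadcasts needed by the two methods. For $P=5$, each summand is $9/5$ or $11/5$. A stable period-five schedule in which neighbors never broadcast together therefore saves between **45% and 55%**, on any graph. This is the range quoted with Table 6 of Xu et al. (2021). The agreement suggests an explanation of their saving, but we have not proved that those runs follow such a schedule.

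## 6. Concluding Remarks

For nearly homogeneous quadratic problems, the best censoring rule reduces the broadcast complexity of decentralized ADMM from $\kappa^{1/2}$ to $\kappa^{1/4}$. It reduces the iteration complexity from $\kappa^{1/2}$ to $\kappa^{1/3}$. Both exponents are sharp. The constants in PACE are large, and we make no claim of practical speed. Open questions include the dependence on the graph and whether non-increasing thresholds can give any polynomial gain over tuned DKLA.

## Appendix A. Proof of Theorem 1 and Corollary 1

**Error coordinates.** Let $\Sigma=(I+H/\rho)^{1/2}$ and $\gamma_i^*=b_i-H_i\theta^*$. Define the state $z=(x,g)$ by

$$x_i=\Sigma(\hat\theta_i-\theta^*),\qquad g_i=\rho^{-1}\Sigma^{-1}(\gamma_i-\gamma_i^*).$$

Then $\sum_ig_i=0$.

First suppose that $H_i=H$. The recursion splits over the eigenvectors of $H$. For the eigenvalue $\rho\sigma$, put $s=1/(1+\sigma)$. On $\mathbb R^N\times\mathbf 1^\perp$, the scaled difference $\theta^k-\hat\theta^{k-1}$ is

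$$\xi=-\big((1-s)I+2sD\big)^{-1}\big(g+(1-s)x+s\mathcal Lx\big).\tag{6}$$

An iteration with broadcast set $S$ is the linear map $WF_S$. Here $F_S$ adds $\xi_i$ to $x_i$ for each $i\in S$, and

$$W=I+sG,\qquad G(x,g)=(0,\mathcal Lx),\qquad W^P=I+PsG.$$

Write $U$ for a full iteration. These *nominal* maps are analytic in $s\in[0,1]$.

For unequal Hessians, the matrix inverted by agent $i$ is perturbed by at most $\delta$ in these coordinates. Its nominal value is $I+(2d_i-1)\Sigma^{-2}\succeq I$. The true iteration is therefore the nominal one plus a disturbance $e^k$ satisfying

$$\|e^k\|\le C\delta\|z^{k-1}\|,\qquad e^k=0\ \text{ when }S_k=\emptyset.\tag{7}$$

At the stiff end of $[0,1]$, put $t=s$ and $\Gamma=\mathcal L|_{\mathbf 1^\perp}$. At the flat end, put $t=1-s$ and $\Gamma=N/(4|\mathcal C|)$. In both cases $\Gamma$ is symmetric with spectrum in $[1/\chi,\chi]$.

**Lemma 1.** *At either end, for $0\le t\le c$, there are matrices $V,Y,\Lambda$, analytic in $t$, with $YV=I$, $UV=V\Lambda$ and $YU=\Lambda Y$, such that*

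$$\Lambda=I-t\Gamma+O(t^2),\qquad\|\Lambda\|\le e^{-ct},\qquad\|U^k(I-VY)\|\le Ce^{-ck}.$$

*Moreover, $\|U^k\|\le Ce^{-cks(1-s)}$ for all $s\in[0,1]$.*

**Proof.** Let $s>0$, and let $(x,g)$ be an eigenvector of $U$ with eigenvalue $\zeta$, where $|\zeta|\ge1$. Put $u=1-1/\zeta$. The eigenvalue equations are

$$g=-\zeta\big[(1-s)I+s\mathcal L+su(D+A)\big]x,\qquad(\zeta-1)g=s\zeta\mathcal Lx.$$

Hence $x\ne0$ and

$$\big[su^2(D+A)+(1-s)uI+s\mathcal L\big]x=0.$$

Multiplying by $x^*$ shows that $u$ is a root of a nonzero polynomial of degree at most two with nonnegative coefficients. Thus $\operatorname{Re}u\le0$. Since $|1-u|\le1$, we get $u=0$. Then $\mathcal Lx=0$ and $g=-(1-s)x\perp\mathbf 1$, which forces $s=1$. So $U$ has spectral radius below one for $0<s<1$.

At $s=1$, the eigenvalue $1$ has a single eigenvector up to scale, $V(0)=(\mathbf 1,0)$. By (6), the functional $Y(0)(x,g)=\sum_id_ix_i/(2|\mathcal C|)$ is a left eigenvector. Since $Y(0)V(0)=1$, the eigenvalue is simple.

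At $s=0$, the map $U(x,g)=(-g,g)$ is a projection. We take $V(0)g=(-g,g)$ and $Y(0)(x,g)=g$.

At both ends, the Riesz projection for the eigenvalues near $1$ is analytic in $t$. This gives $V,Y,\Lambda$ and the decay on the complementary subspace. Also $\Lambda'(0)=Y(0)U'(0)V(0)$, and (6) shows that this equals $-\Gamma$. The last claim follows from these decompositions near the ends and from compactness in between. ∎

We call $Yz$ the *slow coordinate* of $z$ and $(I-VY)z$ its *fast component*. A pause is *matched* to the stiff end and a pulse to the flat end. The other two combinations are *mismatched*.

**Lemma 2.** *Let $X$ be the matrix of a core of size $\alpha$, and let $X'$ be the matrix of any initial segment of it.*

*(a) For every $s$, every segment of the core has norm at most $C\alpha$.*

*(b) At the matched end,*

$$\|X'V-V\|\le C\alpha t,\qquad\|YXV-(I-\alpha t\Gamma)\|\le C(\sqrt\alpha\,t+\alpha t^2).$$

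*(c) At the mismatched end, $\|X'V-V\|\le C(\sqrt\alpha\,t+\alpha t^2)$.*

**Proof.** A pause is $X=I+\lceil\alpha\rceil sG$. A pulse is $X=WF_{\{1\}}W^PF_{\{1\}}W^PF_{\{1\}}$ with $P^2\le C\alpha$. This proves (a).

*Pause, stiff end.* The claims follow from $s=t$ and $YGV=-\Gamma+O(t)$.

*Pause, flat end.* Write $V=(x,g)$, so that $g=O(t)$. The second component of $UV=V\Lambda$ reads $s\Lambda\mathcal Lx=(\Lambda-1)g$. Hence $\mathcal Lx=O(t^2)$, and so $GV=O(t^2)$.

*Pulse, stiff end.* We have $F_{\{1\}}V-V=O(t)$ and $W^P-I=O(Pt)$. Multiplying out gives $X'V-V=O(Pt+P^2t^2)$.

*Pulse, flat end.* The vector $X'V$ is affine in each of the two waiting times, with coefficients analytic in $t$. It equals $V$ at $t=0$. Thus $X'V-V=O(P^2t)$, and its first-order expansion in $t$ has remainder $O(P^2t^2)$.

It remains to compute the first-order term. At the state $V$, we have $\xi=-t\Gamma\mathbf 1+O(t^2)$ and $\mathcal Lx=O(t^2)$. Suppose agent 1 has made jumps $u_r$, and that $k_r$ dual updates have followed the $r$th jump. To first order, $(\mathcal Lx)_1$ has changed by $d_1\sum_ru_r$ and $g_1$ by $d_1\sum_rk_ru_r$. So (6) gives

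$$\xi_1=-t\Gamma-\tfrac12\sum_r(1+k_r)u_r.$$

The three jumps are therefore

$$u_1=-t\Gamma,\qquad u_2=\frac{1-P}2\,u_1,\qquad u_3=\frac{P^2-4P+1}4\,u_1.$$

Applying $Y(0)$ to the total displacement gives

$$YXV=1-t\Gamma\,\frac{d_1}{8|\mathcal C|}(P^2-6P+7)+O(P^2t^2).$$

By the choice of $P$, the factor multiplying $t\Gamma$ is $\alpha+O(\sqrt\alpha)$. ∎

**Proof of Theorem 1.** Below, $\tilde O$ hides powers of $\log n$ and constants that depend on the graph and $Q$.

*Step 1: cost of an epoch.* The block $\Pi_j$ contains $(q+1)^j$ base blocks. It contains $q(q+1)^{j-i}$ moves of level $i$, whose sizes lie in $[\ell_{i-1},\chi^2\ell_i]$. Summing over all moves in $\Pi_j$ and using (3),

$$\sum\alpha\le C_Q\ell_j,\qquad\sum\sqrt\alpha\le C_Q\sqrt{\ell_0}\,(q+1)^j.\tag{8}$$

In either phase, $(q+1)^J\le(Qn)^{(1+\nu)/2}$. Base blocks, pads and pulses therefore take $\tilde O(n^{(1+\nu)/2})$ iterations. Pauses add at most $C_Q(\kappa_2+\ell_0)$ silent iterations. These counts give the stated costs once we show that each epoch halves $\|z\|$.

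*Step 2: splitting the spectrum.* Fix an epoch with initial state $z^0$ and final state $z^{\rm end}$. Let $Z$ be the largest norm of the state during the epoch, and put $\eta=(\delta+n^{-2})Z$. By (7), every disturbance has norm at most $C\eta$.

Split the eigenvectors of $H$ into orthogonal parts. The *middle part* has $\min(s,1-s)\ge1/(\chi\ell_0)$. At either end, *band* $j\ge1$ has

$$1/(\chi\ell_j)\le t<1/(\chi\ell_{j-1}).$$

We have $t\ge1/\kappa_1$ at the flat end and $t\ge1/\kappa_2$ at the stiff end. Hence every nonempty band has $j\le J$, where $J$ is the depth of its matched phase. There are $O(\log n)$ parts. We will show that the component of the state in each part satisfies

$$\max_k\|z^k\|\le C_Q\|z^0\|+\tilde O(n\eta),\qquad\|z^{\rm end}\|\le CQ^{-4}\|z^0\|+\tilde O(n\eta).\tag{9}$$

In Steps 3–7, $z$ denotes this component.

*Step 3: the middle part.* Lemma 1 gives $\|U^{k_0}\|\le Ce^{-c\log^2n}\le n^{-2}$ and $\sum_k\|U^k\|=\tilde O(1)$. The state is therefore $\tilde O(\eta)$ at the end of every base block and throughout the following pad. A core amplifies it by at most $C\alpha=\tilde O(n)$. It also contains at most three disturbances, each amplified by no more than this. Every core is followed by a base block, so (9) holds.

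*Step 4: one move in a band.* On a band, let $V,Y,\Lambda$ denote direct sums over its eigenvectors, and put $w=Yz$. By Lemma 1, the fast component is $\tilde O(\eta)$ at the end of every base block. Across the next move and the base block after it,

$$w^+=\Lambda^{k_0}\,YXV\,\Lambda^pw+\tilde O(\alpha\eta).\tag{10}$$

At all intermediate times,

$$\|z\|\le C\Big(1+\max_{X'}\|X'V\Lambda^p\|\Big)\|w\|+\tilde O(\alpha\eta).\tag{11}$$

The error terms have four sources.

- The fast component entering the core is $\tilde O(\eta)$, and the core multiplies it by at most $C\alpha$.
- A disturbance arriving $k$ iterations before the core has its slow component multiplied by at most $Ce^{-ckt}(1+\alpha t)$. Within a band, $t$ varies by a factor of at most $Q$. Summing over the pad gives at most $C_Q(p+\alpha)\eta$.
- The disturbances within the core contribute at most $C\alpha\eta$.
- The disturbances within the base block contribute at most $Ck_0\eta$.

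*Step 5: the mismatched phase.* For each eigenvalue, Lemma 2(c) gives $\|YXV\|\le e^{C\sqrt\alpha t}$ and $\|X'V\|\le Ce^{C\sqrt\alpha t}$. The pad gives $\|\Lambda^p\|\le e^{-cQ\sqrt\alpha t}$. For large $Q$, the matrix in (10) thus has norm at most one, and the coefficient in (11) is at most $C$.

By (8), this phase increases $\|w\|$ by at most $\tilde O(n\eta)$. Throughout the phase, $\|z\|$ is at most $C$ times its starting value, plus $\tilde O(n\eta)$.

*Step 6: one cell of the matched phase.* For band $j$, call each copy of $\Pi_j$ a *cell*. The nominal action of a cell on $w$ is a product of factors $\Lambda$ and $YXV$. Replace these by $I-t\Gamma$ and $I-\alpha t\Gamma$, respectively. The new factors commute, and their product is

$$(I-t\Gamma)^k\prod_{i=1}^j\pi(\ell_{i-1}t\Gamma)^{(q+1)^{j-i}},$$

where $k\le C_Q\sqrt{\ell_0}\,\ell_j$ is the number of full iterations in the cell. Every matrix $\ell_{i-1}t\Gamma$ here has spectrum in $[0,1]$. For $i=j$, the spectrum lies in $[1/(\chi^2Q),1]$. By (4), the product has norm at most $Q^{-5}$.

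By (8), $\sum\alpha t\le C_Q$ within the cell. So every partial product of either the original or the new factors has norm at most $C_Q$. Since $\alpha\ge\ell_0$ and $t\le1/\ell_0$, the replacement errors add up to at most

$$Ckt^2+C\sum(\sqrt\alpha\,t+\alpha t^2)\le C_Q\ell_0^{-1/2}.$$

By telescoping, the original product has norm at most $Q^{-4}$ when $n_*$ is large. By (8) and (10), the errors generated within the cell contribute $\tilde O(\ell_j\eta)$.

*Step 7: the entire matched phase.* The phase consists of $(q+1)^{J-j}$ cells separated by moves. Let $v(r)$ be the exponent of the largest power of $q+1$ dividing $r$. The $r$th separating move has level $j+1+v(r)$, so it satisfies $\alpha t\le\chi Q^{v(r)+2}$. Consequently $\tau_r:=CQ^{v(r)+2}$ bounds $\|YXV\|$, $\|X'V\|$ and $\alpha/\ell_j$ for that move.

Let $w_0$ be the slow coordinate at the start of the phase, and let $w_r$ be its value after cell $r$. By (10) and Step 6, there is $\mathcal E=\tilde O(\ell_j\eta)$ such that

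$$\|w_1\|\le Q^{-4}\|w_0\|+\mathcal E,\qquad\|w_{r+1}\|\le Q^{-4}y_r,\qquad\text{where } y_r:=\tau_r(\|w_r\|+\mathcal E).$$

Unrolling this recursion gives

$$y_r\le\|w_0\|\prod_{i=1}^r\frac{\tau_i}{Q^4}+2Q^4\mathcal E\sum_{a=1}^r\prod_{i=a}^r\frac{\tau_i}{Q^4}.$$

Counting multiples of the powers of $q+1$ shows that

$$\sum_{i=1}^rv(i)\le r,\qquad\sum_{i=a}^rv(i)\le(r-a+1)+(J-j).$$

For $Q\ge2C$, the two products are therefore at most $2^{-r}$ and $2^{-(r-a+1)}Q^{J-j}$. Since $\ell_jQ^{J-j}=\ell_J=\tilde O(n)$, we obtain

$$y_r\le\|w_0\|+\tilde O(n\eta).$$

The final slow coordinate thus has norm at most $Q^{-4}\|w_0\|+\tilde O(n\eta)$. By (11) and Step 6, the state has norm at most $C_Qy_r$ during separating move $r$ and the following cell. During the first cell, its norm is at most $C_Q$ times its starting value, plus $\tilde O(n\eta)$.

Each band is matched in one phase and mismatched in the other. Together with Step 5, this proves (9).

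*Step 8: conclusion.* Summing squares over the parts shows that (9) holds for the whole state. Assumption 2 gives $n\eta\le2n^{-\nu}Z$. For large $n_*$, the first inequality in (9) yields $Z\le C_Q\|z^0\|$. The second then yields $\|z^{\rm end}\|\le\|z^0\|/2$, once $Q$ and then $n_*$ are large enough.

Since $H+\rho I\preceq\kappa_1H$, Assumption 2 also gives $H/2\preceq H_i\preceq3H/2$. Hence $\|\theta^*\|\le3\kappa R\le3n^2R$, and the state at initialization has norm at most $Cn^3R$. Finally, both $\|\theta_i^k-\theta^*\|$ and $\|\theta_i^k-\hat\theta_i^{k-1}\|$ are at most $C\|z^{k-1}\|$. This proves Theorem 1 and Remark 1. ∎

**Proof of Corollary 1.** Take $H=\mathbb EH_i$, $m=2\lambda/N$ and $M=4+m$. The vector $\psi=(H+\rho I)^{-1/2}\phi(x)$ satisfies $\|\psi\|^2\le2/\rho$ and $\mathbb E\psi\psi^\top\preceq I/2$.

We use the matrix Bernstein inequality (Tropp, 2012). If $X_t$ are independent, centered, symmetric $L\times L$ matrices with $\|X_t\|\le b$ and $\|\sum_t\mathbb EX_t^2\|\le v$, then

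$$\Pr\Big(\Big\|\sum_tX_t\Big\|\ge u\Big)\le2L\exp\left(-\frac{u^2}{2v+2bu/3}\right).$$

Apply it to $X_t=\frac2{T_i}(\psi_t\psi_t^\top-\mathbb E\psi\psi^\top)$ with $b=v=4/(\rho T_i)$. A union bound over the agents gives $\delta=O(\sqrt{\log T/(\rho T)})$ with probability at least $1-1/T$.

For $\rho=T^{-1/4}$, we have $n\asymp T^{1/4}$ and $\delta=\tilde O(n^{-3/2})$. For $\rho=T^{-1/6}$, we have $n\asymp T^{1/3}$, $\kappa_2\asymp T^{1/6}$ and $\delta=\tilde O(n^{-5/4})$. Since $\nu<1/4$, Assumption 2 holds in both cases, and Theorem 1 applies. ∎

## Appendix B. Proof of Theorem 2 and Theorem 3

**Proof of Theorem 2.** *(a)* Take $L=1$ and $H_i=b_i=m$. Then $\theta^*=1$ and $\gamma^*=0$, and Lemma 1 gives $|\theta_i^k-1|\le C$. Summing (2) over the agents gives

$$2\rho\sum_id_i(\theta_i^k-\theta_i^{k-1})=m\sum_i(1-\theta_i^k).$$

The degree-weighted mean of the iterates is therefore at most $Ckm/\rho$. This is at most $1/2$ for $k\le c\rho/m$.

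*(b)* Take $L=1$, $H_i=M$ and $b_1=M$, with all other $b_i=0$. Then $R=1$ and $\theta^*=1/N$. If all earlier broadcast values have magnitude at most 2, then (2) gives

$$|\theta_i^k|\le b_i/M+4Nk\rho/M.$$

By induction, this holds for all $k\le M/(8N^2\rho)$. For those $k$, we have $|\theta_2^k|\le1/(2N)$.

*(c)* We adapt the polynomial method for quadratic lower bounds (Nemirovsky, 1992) to rational functions. Consider instances of the form

$$H=\rho\operatorname{diag}(\sigma_l),\qquad b_1=H(\sqrt{w_l})_l,\qquad b_i=0\ \ (i\ne1),$$

where $w_l\ge0$ and $\sum_lw_l=1$. Then $R=1$ and $\theta^*=(\sqrt{w_l}/N)_l$.

Fix the realized schedule and a coordinate with parameters $\sigma,w$. Put $y_i=1/(\sigma+2d_i)$. By induction on (2), every $\hat\theta_i$ and $\gamma_i/\rho$ equals $\sigma\sqrt w$ times a polynomial in $y_1,\dots,y_N$ without constant term. These polynomials depend only on the graph and the schedule. Their largest degree in $y_i$ can increase only when agent $i$ broadcasts, and then by at most one. Silent iterations, however many, do not increase it.

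Since $b_2=0$, it follows that $\theta_2^k=\sigma\sqrt w\,y_2f(y)$ for such a polynomial $f$. Hence

$$\|\theta_2^k-\theta^*\|=\frac1N\Big(\sum_lw_l\,r(\sigma_l)^2\Big)^{1/2},\qquad r(\sigma):=1-N\sigma y_2f(y).\tag{12}$$

Note that $r(0)=r(\infty)=1$. Moreover, $r$ belongs to the real vector space

$$\mathcal R=\Big\{p(\sigma)\Big/\prod_i(\sigma+2d_i)^{B+1}\ :\ \deg p\le N(B+1)\Big\},$$

which does not depend on the schedule.

Next we prove a Bernstein–Walsh type estimate. Let $0<a<b\le1$. Let $r$ be any rational function that is finite at infinity and has at most $N(B+1)$ poles $-p_j$, counted with multiplicity, where each $p_j\ge1/(2N)$. The function

$$\omega(z)=\sqrt{(a-z)/(b-z)}$$

maps the complement of $[a,b]$ in the Riemann sphere conformally onto the right half-plane. Therefore

$$r(z)\prod_j\frac{\omega(z)-\omega(-p_j)}{\omega(z)+\omega(-p_j)}$$

is bounded and analytic off $[a,b]$, with boundary modulus $|r|$. We have $\omega(0)=\sqrt{a/b}$ and $\omega(-p_j)\ge(2N+1)^{-1/2}$. For $b/a\ge C$, the maximum principle gives

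$$|r(0)|\le\exp\big(C(B+1)\sqrt{a/b}\big)\max_{[a,b]}|r|.\tag{13}$$

There are now two cases.

- If $\bar\kappa=\min(\rho,M)/m$, apply (13) to $r\in\mathcal R$ on $[m/\rho,\min(M/\rho,1)]$.
- Otherwise, apply it to $r(1/z)$ on $[\rho/M,\min(\rho/m,1)]$.

In either case, one of the functionals $r\mapsto r(0)$ and $r\mapsto r(\infty)$ has norm at most $\Theta=\exp(C(B+1)/\sqrt{\bar\kappa})$ on $\mathcal R$. Here $\mathcal R$ carries the supremum norm over a subinterval of $[m/\rho,M/\rho]$.

The dual unit ball of $\mathcal R$ is the convex hull of the signed point evaluations on that interval. By Carathéodory's theorem, the functional can be written as $\Theta\sum_l\pm w_lr(\sigma_l)$, with at most $N(B+1)+2$ nodes, $w_l\ge0$ and $\sum_lw_l=1$. Use these nodes and weights to define the instance. For the function $r$ in (12), the Cauchy–Schwarz inequality gives

$$1\le\Theta\Big(\sum_lw_lr(\sigma_l)^2\Big)^{1/2}.$$

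Thus $\operatorname{err}(k)\ge1/(N\Theta)$ for every schedule.

*(d)* Use the instance from (a) on a $d$-regular graph. By induction, all agents hold the same values, make the same decisions and have $\gamma_i=0$. Each broadcast multiplies $1-\hat\theta_i$ by $(1+m/(2\rho d))^{-1}\ge e^{-m/\rho}$. The current iterate has at most one further such factor. ∎

**Proof of Theorem 3.** *First row.* Parts (a) and (b) give the lower bound $c\max(\rho/m,M/\rho)\ge c\sqrt\kappa$. Lemma 1 with $\rho=\sqrt{mM}$ gives the upper bound.

*Third row.* Part (c) gives $B+1\ge c\sqrt{\bar\kappa}\ge c\kappa^{1/4}$. For iterations, use (b) if $\rho\le M\kappa^{-1/3}$. Otherwise $\bar\kappa\ge\kappa^{2/3}$, and (c) applies because no agent broadcasts more often than there are iterations. Both cases give order $\kappa^{1/3}$. For the upper bounds, use Theorem 1 with $\rho=\sqrt{mM}$ for broadcasts and $\rho=M\kappa^{-1/3}$ for iterations, with $\nu$ arbitrarily small.

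*Second row.* Parts (b) and (d) give order $\sqrt\kappa$ iterations, which DKLA attains up to a logarithm. For broadcasts, use (d) if $\rho\ge m\kappa^{1/3}$. Otherwise $\bar\kappa\ge\kappa^{2/3}$, and (c) applies.

For the matching upper bound, replace the pulse phase by $\lceil Q\kappa_1\rceil+k_0$ full iterations. By Lemma 1, these contract the flat slow coordinates by $e^{-cQ}\le Q^{-4}$. They do not expand the stiff slow coordinates, and they end with a base block. Hence (9) still holds. All agents now broadcast together, so Remark 1 gives a shared threshold sequence. An epoch uses $O(\kappa_1+n^{1/2+\nu})$ broadcasts per agent, and $\rho=m\kappa^{1/3}$ gives the claim. ∎

## Appendix C. Proof of Theorem 4

Use the coordinates of Appendix A, with $t=1-s=\sigma+O(\sigma^2)$. The statement about DKLA follows from Lemma 1.

For the round-robin schedule, stability gives a simple dominant eigenvalue $1-\omega t+O(t^2)$, analytic in $t$. The trajectory starting from its eigenvector has the form

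$$x^k=\mathbf 1+ty^k+O(t^2),\qquad g^k=tp^k+O(t^2),$$

where

$$y^P=y^0-\omega\mathbf 1,\qquad p^P=p^0\perp\mathbf 1,\qquad p^k-p^{k-1}=\mathcal Ly^k.$$

Each agent broadcasts once per period. The jump $u^k=y^k-y^{k-1}$ therefore equals $-\omega$ on $S_k$ and zero elsewhere. By (6),

$$2d_iu_i^k=-(p^{k-1}+\mathbf 1+\mathcal Ly^{k-1})_i\qquad(i\in S_k).\tag{14}$$

Multiply (14) by $u_i^k$ and sum over all agents and one period. Summation by parts gives

$$4|\mathcal C|\omega^2=N\omega+\sum_{k=1}^P(y^k)^\top\mathcal Ly^k+\frac12\sum_{k=1}^P(u^k)^\top\mathcal Lu^k.$$

The boundary terms vanish because $p^P=p^0\perp\mathbf 1$ and $y^P-y^0$ is a multiple of $\mathbf 1$.

Since $\sum_k\mathcal Ly^k=0$, the difference of $y^k$ across any edge has mean zero over a period. If $\Delta_e=0$, this difference is constant and hence zero, and the edge contributes to neither sum. Otherwise it takes two values that differ by $\omega$, for $\Delta_e$ and $P-\Delta_e$ iterations. The edge then contributes $\omega^2\Delta_e(P-\Delta_e)/P$ to the first sum and $2\omega^2$ to the second. It follows that

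$$4|\mathcal C|\beta\omega^2=N\omega.$$

If $\omega$ were zero, then $y^k$ and $p^k$ would be constant, with $\mathcal Ly^k=0$. Equation (14) would give $p^k=-\mathbf 1$, contradicting $p^k\perp\mathbf 1$. Thus $\omega\ne0$, so $\beta\ne0$ and $\omega=\Gamma/\beta$. ∎
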